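# Is a regular equation in a superreflexive lattice uniformly equivalent to its linearization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable subspace of a superreflexive Banach lattice, for instance $L^p(0,1)$ or $W^{k,p}(\mathbb R^n)$ with $1<p<\infty$. Let $f$ be a function from $X$ to a Banach space whose Fréchet derivative is Hölder continuous, or only uniformly continuous, near $x^*$. We prove that if $f^{-1}$ is Aubin continuous at $(f(x^*),x^*)$, then $f(h(v))=f(x^*)+\nabla f(x^*)v$ for a local change of variable $h$ which is uniformly continuous together with its inverse. The kernel of $\nabla f(x^*)$ need not be complemented. The result applies to $y\in f(x)+F_0(Jx)$, for any set-valued $F_0$ and any bounded operator $J$ such that $(\nabla f(x^*),J)$ is onto. Quadratic examples show that it fails in reflexive lattices, and that $h$ cannot in general be bi-Lipschitz.

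*Key words and phrases.* Aubin continuity, Newton's method, Lyusternik–Graves theorem, uncomplemented kernel, uniform homeomorphism.

*2020 Mathematics Subject Classification.* Primary 47J07. Secondary 46B80, 49J53, 57N20.

## 1. Introduction

In [P], Piétrus studied Newton's method for the perturbed generalized equation
$$y\in f(x)+F(x).\tag{1}$$
Here $F$ is a set-valued map with closed graph between Banach spaces $X$ and $Y$, the parameter $y$ is small, and $f$ satisfies the mild differentiability condition
$$\|\nabla f(x_1)-\nabla f(x_2)\|\le c\,\|x_1-x_2\|^d,\qquad 0<d\le1.\tag{2}$$
Extending work of Dontchev [D], he showed that Aubin continuity of $(f+F)^{-1}$ at $(0,x^*)$ gives Newton sequences which converge superlinearly, uniformly in $y$.

Newton's method replaces (1) by
$$y\in f(x^*)+Av+F(x^*+v),\qquad A=\nabla f(x^*).\tag{3}$$
Its convergence rests on the fact that the solutions of (1) and (3) are close. We ask whether (1) and (3) are in fact the same problem. Is there one change of variable, uniformly continuous in both directions, which carries the solutions of (3) onto those of (1) for all $y$ at once?

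The difficulty is already present when $F=0$. Aubin continuity then means that $A$ is onto [DR], and the available results depend on $K=\ker A$.

- If $K$ is complemented, the inverse function theorem provides a diffeomorphism. The fibration theorems of [EE] and [GJ] also assume complemented kernels.
- For arbitrary $K$, the theorems of Lyusternik and Graves provide solutions, and theorems of Bartle–Graves type provide one solution depending continuously on $y$ (see [DR]).
- An and Neeb [AN] obtain smooth level sets without a complement, provided that a smooth parametrization is already given.

In $L^p$ with $p\ne2$, the operator $A$ may have no linear right inverse. Its least-norm right inverse is uniformly continuous on bounded sets but need not be Lipschitz. Hence the usual contraction argument does not give a one-to-one change of variable.

We answer the question affirmatively for $F=0$, and for a class of set-valued $F$, in separable subspaces of superreflexive lattices. We know of no earlier result giving uniform continuity in both directions without a complemented kernel. The closest uniform results concern linear objects: they are the classifications of unit spheres by Odell and Schlumprecht [OS] and Chaatit [C], both of which we use.

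All spaces are real. We write $B_X$ for the closed unit ball of $X$ and $S$ for the unit sphere of $\ell_2$. A space is *superreflexive* if it has an equivalent uniformly convex norm. A *uniform homeomorphism* is a bijection which is uniformly continuous together with its inverse, and a *uniform embedding* is a uniform homeomorphism onto a subset. A set-valued map $\mathcal G$ is *Aubin continuous* at a point $(y_0,x_0)$ of its graph if, for some constant $c$, we have $\operatorname{dist}(x,\mathcal G(y'))\le c\|y-y'\|$ whenever $y,y'$ are near $y_0$ and $x\in\mathcal G(y)$ is near $x_0$.

The proof has two parts. First, the uniform superlinear convergence of Newton's method linearizes the equation after auxiliary variables have been added. The formula used is adapted from Toruńczyk [T1]. Second, we remove these variables by Bing shrinking, following the scheme of Toruńczyk's characterization theorems [T2], [T3] (see [Ed] for an exposition and [TW] for a fibered version). Those ideas come from topology. Our task is to carry them out with uniformly continuous maps on noncompact sets, and the main tools for this are estimate (6) and Lemma 3.

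## 2. Uniform linearization under mild differentiability

**Theorem.** *Let $X$ be a separable closed subspace of a superreflexive Banach lattice and let $Y$ be a Banach space. Let $f:\Omega\to Y$ be Fréchet differentiable on an open neighborhood $\Omega\subset X$ of $x^*$, with $\nabla f$ uniformly continuous (as is the case under (2)). Suppose that $A=\nabla f(x^*)$ is onto.*

*Then there are open neighborhoods $U$ of $0$ and $U'$ of $x^*$, and a uniform homeomorphism $h:U\to U'$, such that $h(0)=x^*$ and*
$$f(h(v))=f(x^*)+Av\qquad\text{for all }v\in U.$$

Thus all the solutions of $f(x)=y$ in $U'$ are parametrized by those of the linear equation, with a modulus of continuity in each direction that is independent of $y$. Applying the theorem to $x\mapsto(f(x),Jx)$ gives the following statement.

**Corollary.** *Let $X$ and $f$ be as above. Let $F(x)=F_0(Jx)$, where $J$ is a bounded operator from $X$ to a Banach space $Y_1$ and $F_0$ is any set-valued map. If $(A,J):X\to Y\times Y_1$ is onto, then $h$ can be chosen so that, for every $y$ and every $v\in U$, the point $v$ solves (3) if and only if $h(v)$ solves (1).*

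Neither the hypothesis on $X$ nor the conclusion admits the most obvious improvement.

**Proposition.** *(a) The theorem becomes false for a quadratic polynomial $f$ if "superreflexive" is replaced by "reflexive".*

*(b) There is a quadratic polynomial satisfying the hypotheses of the theorem for which $h$ cannot be bi-Lipschitz.*

*Proof.* Let $Q:X_1\to Y$ be a bounded surjective operator, and define
$$f(s,v,w)=Qv-sw\qquad\text{on }X=\mathbb R\times X_1\times Y.$$
Then $\nabla f(0)$ is onto and its kernel contains a copy of $Y$. Near a point $(s,0,0)$ with $s\neq0$, the set $f^{-1}(0)$ is the graph $w=Qv/s$, so it is bi-Lipschitz equivalent to an open subset of $\mathbb R\times X_1$. Such points accumulate at $0$. Hence any $h$ as in the theorem yields a uniform embedding of $B_Y$ into a ball of $\mathbb R\times X_1$, which is bi-Lipschitz if $h$ is.

For (a), take $X_1=(\bigoplus_n\ell_1^{2^n})_{\ell_2}$ and its quotient $Y=(\bigoplus_n\ell_\infty^n)_{\ell_2}$. The ball of $\mathbb R\times X_1$ embeds uniformly in $\ell_2$ by fact (B) below. If $B_Y$ did so too, an ultrapower would give a uniform embedding of $B_{c_0}$ in a Hilbert space. This is impossible [E], [BL, Ch. 8].

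For (b), take $X_1=L^4$ and $Y=\ell_3$, which is a quotient of $L^4$ because $\ell_{3/2}$ embeds in $L^{4/3}$. Differentiating a bi-Lipschitz embedding at a point of Gâteaux differentiability [BL, Ch. 6] would embed $\ell_3$ linearly in $\mathbb R\times L^4\simeq L^4$. This contradicts [KP]. ∎

We do not treat a general $F$ under Aubin continuity alone. The proof gives no explicit modulus for $h$. We leave open whether $h$ can be bi-Hölder, and whether the theorem holds in every superreflexive space.

## 3. Proof of the theorem

We use the following known facts.

**(A)** A superreflexive space has an equivalent norm which is both uniformly convex and uniformly smooth. For this norm, the derivative of $\|\cdot\|^2$ is uniformly continuous on bounded sets [BL, App. A].

**(B)** If a separable Banach lattice does not contain the spaces $\ell_\infty^n$ uniformly, its unit ball embeds uniformly in $\ell_2$ [C], [BL, Ch. 9]. A superreflexive space with an unconditional basis has an equivalent uniformly convex, $1$-unconditional norm whose unit sphere is the image of $S$ under a support-preserving uniform homeomorphism [OS, §2].

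**(C)** Every infinite-dimensional closed subspace of a reflexive Banach lattice contains an unconditional basic sequence [LT, §1.c].

**(D)** A uniformly continuous function from a subset of a metric space into a closed ball of a uniformly convex space has a uniformly continuous extension to the whole metric space, with values in that ball [BL, Ch. 1].

If $\dim K<\infty$, the inverse function theorem applies, so we assume $\dim K=\infty$. We give $X$ a norm as in (A).

Let $\varepsilon>0$ be a small number, depending only on $A$ and on the norms, to be specified below. For small $r>0$, the function
$$g(x)=r^{-1}\big(f(x^*+rx)-f(x^*)\big)-Ax$$
is defined on $2B_X$ and vanishes at $0$. Its derivative is uniformly continuous and has norm at most $\varepsilon$. It suffices to prove the theorem for $A+g$ at $0$. All the lemmas hold for any such $g$, including $g=0$.

Let $Z=X\oplus_2\mathbb R$, with points $z=(x,\tau)$. For $\|y\|\le\varepsilon$ and $\|z\|\le2$, put
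$$\Phi(y,z)=\big(Ax+g(x)-y,\ \|z\|^2-1\big),\qquad \varrho(y,z)=\|\Phi(y,z)\|,\qquad M=\Phi^{-1}(0).$$
Then $M$ is a bounded complete metric space, whose points we write $m=(y,z)$. Near $m_*=(0,(0,1))$ it is a copy of the graph of $A+g$.

From now on, *map* means uniformly continuous function and *homeomorphism* means uniform homeomorphism. **A map between spaces having a $y$-coordinate is required to preserve it.** The projection of a product onto its factor $M$ is denoted by $p$, and distances between maps are supremum distances.

Write $\nabla\Phi(z)$ for the derivative in $z$. There are $\kappa,\rho_*>0$, independent of $g$ and $\varepsilon$, such that
$$\nabla\Phi(z)(\kappa B_Z)\supset B_{Y\times\mathbb R}\qquad\text{if }\varepsilon\le\rho_*\text{ and }\varrho(y,z)\le\rho_*.\tag{4}$$
Indeed, $\|z\|$ is then near $1$ and $Ax$ is small, so $z$ is within $1/4$ of some $z_0\in K\times\mathbb R$. The derivative of $\|\cdot\|^2$ at $z$ in the direction $z_0$ is at least $1$. Since $A$ is onto, this gives (4) when the term $\nabla g$ is omitted, and a small perturbation only changes $\kappa$. We assume $\varepsilon\le\rho_*$.

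Let $\sigma(z,w)$ be the least-norm solution $u$ of $\nabla\Phi(z)u=w$. We consider Newton's method
$$z^{j+1}=z^j-\sigma\big(z^j,\Phi(y,z^j)\big),\qquad z^0=z.\tag{5}$$

**Lemma 1.** *There are $\rho_0,\rho_1\in(0,1)$ and $L>0$ with the following properties. On $\{\varrho\le\rho_0\}$, the iterates (5) converge uniformly to a map $R$, with $(y,R(y,z))\in M$ and $\|R(y,z)-z\|\le2\kappa\varrho(y,z)$.*

*For $m=(y,z)\in M$ and $\|e\|\le\rho_1$, the vector $\xi(m,e)=R(y,z+e)-z$ is defined and $\|\xi(m,e)\|\le L\|e\|$. For every $\eta>0$ there is $\delta>0$ such that $\|m-m'\|\le\delta$ implies*
$$\|\xi(m,e)-\xi(m',e')\|\le\delta^{-1}\|e-e'\|+\eta(\|e\|+\|e'\|).\tag{6}$$

*Proof.* The function $\sigma$ is positively homogeneous in $w$, and $\|\sigma(z,w)\|\le\kappa\|w\|$.

It is also uniformly continuous for bounded $w$. If $(z',w')$ is close to $(z,w)$, then by (4) the least-norm solution of each equation is close to some solution of the other. So there is a solution $u$ of $\nabla\Phi(z)u=w$, close to $\sigma(z',w')$, whose norm is almost minimal. The midpoint of $u$ and $\sigma(z,w)$ is again a solution, so uniform convexity forces $u$ to be close to $\sigma(z,w)$.

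Let $\omega$ be a modulus of continuity of $\nabla\Phi$. The residuals $\varrho_j=\varrho(y,z^j)$ satisfy
$$\varrho_{j+1}\le\kappa\varrho_j\,\omega(\kappa\varrho_j).\tag{7}$$
For small $\rho_0$ they are at least halved at each step. This proves the assertions about $R$. Since $\Phi$ is Lipschitz, it also proves the bound on $\xi$.

When (5) starts at $z+e$, inequality (7) shows that the steps after the first have total length $o(\|e\|)$. Moreover $\Phi(y,z+e)=\nabla\Phi(z)e+o(\|e\|)$. By homogeneity and uniform continuity of $\sigma$,
$$\xi(m,e)=e-\sigma(z,\nabla\Phi(z)e)+o(\|e\|),\quad\text{uniformly in }m\in M.\tag{8}$$

Put $s=\|e\|+\|e'\|$. If $\|e-e'\|\ge L\delta s$, then (6) follows from the bound on $\xi$. Otherwise $e/s$ and $e'/s$ are $L\delta$-close. For $s$ below a threshold $s_0(\eta)$ and $\delta$ small, (6) follows from (8) after division by $s$. For $s\ge s_0(\eta)$ and $\delta$ small, it follows from the uniform continuity of $R$. ∎

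Let $E$ be the space of sequences $e=(e_n)_{n\ge0}$ in $Z$ with $\|e\|^2=\sum4^n\|e_n\|^2<\infty$. It is uniformly convex. Both $Z$ and $E$ are isomorphic to subspaces of separable superreflexive lattices, so their balls embed uniformly in $\ell_2$.

For $\|y\|\le\varepsilon$ and $t\in E$, put
$$\beta(y,t)=\varrho(y,t_0)+\Big(\sum_{n\ge1}4^n\|t_n\|^2\Big)^{1/2},$$
with $\beta=\infty$ if $\|t_0\|>2$. On $M\times\rho_1B_E$ define $\Theta(m,e)=(y,t)$ by
$$t_0=z+e_0,\qquad t_{n+1}=e_{n+1}-\xi(m,e_n).$$
In particular, $\Theta(m,0)=(y,(z,0,0,\dots))$.

**Lemma 2.** *The function $\Theta$ is uniformly continuous. For some $\rho\in(0,\rho_0]$, the set $\{\beta\circ\Theta\le\rho\}$ is contained in $M\times\frac{\rho_1}2B_E$, and $\Theta$ is a homeomorphism from this set onto $\{\beta\le\rho\}$.*

*Proof.* Uniform continuity follows from (6) and Minkowski's inequality. Given $(y,t)$ with $\beta(y,t)\le\rho\le\min(\rho_0,\rho_1)$, put
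$$z_0=R(y,t_0),\qquad z_{n+1}=R(y,z_n+t_{n+1})=z_n+\xi((y,z_n),t_{n+1}).$$
The $z_n$ converge geometrically to some $z$ with $(y,z)\in M$. Put $e_0=t_0-z$ and
$$e_{n+1}=z_n+t_{n+1}-z=t_{n+1}-\sum_{k\ge n}\xi((y,z_k),t_{k+1}).\tag{9}$$

The operator $(a_n)\mapsto(\sum_{k\ge n}a_k)_n$ is bounded for our weighted norm. Hence $\|e\|\le L'\beta(y,t)$ for a constant $L'$, and we take $L'\rho\le\rho_1/2$. In both constructions we have $z_n=R(y,z+e_n)$ for every $n$, so they are inverse to each other.

Each $z_n$ is a uniformly continuous function of $(y,t)$, and the convergence is uniform. Thus the $z_n$ have a common modulus of continuity. Applying (6) to all the terms of (9) shows that $\Theta^{-1}$ is uniformly continuous. ∎

The next lemma records a vector of $S$ in an arbitrarily small displacement of $M$. It fixes the choice of $\varepsilon$.

**Lemma 3.** *If $\varepsilon$ is small enough, then for every $r>0$ there are a map $W:M\times S\to M$ and $\delta>0$ such that $\|W-p\|\le3r$ and*
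$$\|W(m,c)-W(m',c')\|\ge\delta\qquad\text{whenever }|\langle c,c'\rangle|\le\tfrac12.$$

*Proof.* *Step 1: the directions of displacement.* By (C), $K$ contains a normalized unconditional basic sequence, which is weakly null by reflexivity. We choose a subsequence $(b_i)$ and increasing finite-dimensional subspaces $Z_n\ni b_1,\dots,b_n$, with $Z_0=\{0\}$ and with dense union in $Z$, such that
$$\operatorname{dist}(v,Z_n)\ge\|v\|/4\qquad\text{for }v\in\overline{\operatorname{span}}\{b_i:i>n\}.$$
This is Mazur's construction. One takes a finite set of norm-one functionals which $\frac34$-norms $Z_n$. One then chooses the later $b_i$ so that these functionals have norm at most $\frac18$ on their span.

Let $K_0$ be the closed span of the $b_i$. Fact (B) gives a norm $|\cdot|\ge\|\cdot\|$ on $K_0$ and a support-preserving homeomorphism $\Gamma$ from $S$ onto its unit sphere.

Partition $\mathbb N$ into infinite sets $I_k\subset[k,\infty)$. For $a,c\in S$, let $a\otimes c\in S$ have the coordinate $a_kc_j$ at the $j$-th element of $I_k$. Let $P_n$ be the coordinate projection of $K_0$ onto $\bigcup_{k>n}I_k$. By unconditionality, there is $L_0$ such that
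$$|P_nv|\le L_0\operatorname{dist}(v,Z_n)\qquad(v\in K_0,\ n\ge0).$$

Put $T=\Gamma(a\otimes c)$ and $T'=\Gamma(a'\otimes c')$. We claim that there is $\theta\in(0,1)$, independent of $n,a,a',c,c'$, such that
$$\operatorname{supp}a\subset(n,\infty),\quad\operatorname{dist}(T-T',Z_n)\le\theta\quad\Longrightarrow\quad|\langle c,c'\rangle|>\tfrac12.\tag{10}$$
Indeed, $P_nT=T$, so $|T-P_nT'|\le L_0\theta$. The vector $P_nT'$ therefore has norm at least $1-L_0\theta$, and it is the midpoint of the unit vectors $T'$ and $2P_nT'-T'$. By uniform convexity, $T'$ is close to $P_nT'$, hence to $T$. So $a\otimes c$ is close to $a'\otimes c'$. Their inner product $\langle a,a'\rangle\langle c,c'\rangle$ thus exceeds $\frac12$ if $\theta$ is small.

We now fix $\varepsilon\le\min(\rho_*,\theta/(120\kappa))$.

*Step 2: the choice of $a$.* For every $\eta>0$ there is a map $a$ from the unit sphere of $Z$ to $S$ such that
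$$a_k(z)\ne0\quad\Longrightarrow\quad\operatorname{dist}(z,Z_{k-1})\le\eta.\tag{11}$$

Take a bounded uniform embedding $\iota=(\iota_n)_{n\ge1}$ of this sphere in $\ell_2$, with $\iota_1\equiv1$. For $\gamma\in(0,1)$, put
$$\mu_n=\sum_{i>n}\iota_i^2,\qquad\nu_n=\iota_n^2\max(0,1-\mu_n/\gamma).$$
The function $z\mapsto(\iota_n(z)^2)_n$ is uniformly continuous into $\ell_1$. Hence so is $z\mapsto(\nu_n(z))_n$. If $n_0$ is the first index with $\mu_{n_0}\le\gamma/2$, then $\sum\nu_n\ge\mu_{n_0-1}/2>\gamma/4$.

On the set $\{\nu_n>0\}$ we have $\mu_n<\gamma$. The image of this set under $\iota$ is therefore covered by finitely many sets of diameter at most $3\sqrt\gamma$. For small $\gamma$, their preimages have diameter at most $\eta/2$. Hence $\{\nu_n>0\}$ lies within $\eta$ of some $Z_{k_n-1}$, and we may take $(k_n)$ strictly increasing. Put $a_{k_n}=(\nu_n/\sum_i\nu_i)^{1/2}$, and let the other coordinates of $a$ vanish. This proves (11).

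*Step 3: the displacement.* We may assume $r\le\theta/20$ and $6\varepsilon r\le\rho_0$. Take $\eta=\theta r/20$ in Step 2, and put
$$T=\Gamma(a(z)\otimes c),\qquad\lambda=\|z+rT\|^{-1},\qquad\tilde z=\lambda(z+rT),\qquad W(m,c)=(y,R(y,\tilde z)).$$
Then $|\lambda-1|\le2r$ and $\|\tilde z-z\|\le2r$. Since $AT=0$ and $\|Ax\|\le2\varepsilon$, we have $\varrho(y,\tilde z)\le6\varepsilon r$. Therefore $\|R(y,\tilde z)-\tilde z\|\le\theta r/10$, and $\|W-p\|\le3r$.

Consider two pairs $(m,c)$ and $(m',c')$, labelled so that
$$n+1:=\min\operatorname{supp}a(z)\ge\min\operatorname{supp}a(z').$$
By (11), both $z$ and $z'$ lie within $\eta$ of $Z_n$. Consequently
$$\operatorname{dist}\big(R(y,\tilde z)-rT,Z_n\big)\le\theta r/10+2\eta+2r^2\le3\theta r/10,$$
and the same holds for the other pair. If the two values of $W$ are within $\theta r/3$, then $\operatorname{dist}(T-T',Z_n)\le\theta$. By (10), we may take $\delta=\theta r/3$. ∎

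Below, $P$ denotes a finite product of copies of $B_E$, $B_Z$ and $[-1,1]$. It is the unit ball of a product space with the maximum norm, and we write its points $\alpha$.

**Lemma 4.** *For every $r>0$ there is a uniform embedding $u:M\times P\to M$ with $\|u-p\|\le r$ whose image $\Lambda$ has the following property. For every $\eta>0$ there is a map $w:M\to M$ with $\|w-\mathrm{id}\|\le\eta$ and $\operatorname{dist}(w(M),\Lambda)>0$.*

*Proof.* Let $\iota$ embed $B_Z\times P$ uniformly in $\ell_2$, and fix $c_*\in S$. The Gaussian kernel is positive definite. So there are maps $c_n:B_Z\times P\to S\cap c_*^\perp$ with
$$\langle c_n(\zeta),c_n(\zeta')\rangle=\exp(-\lambda_n\|\iota(\zeta)-\iota(\zeta')\|^2).$$
We take $\lambda_n$ so large that this is at most $\frac12$ when $\|\zeta-\zeta'\|\ge1/n$.

Apply Lemma 3 successively with numbers $r_n$, obtaining $W_n$ and $\delta_n$. Choose the $r_n$ so that $\sum3r_n\le r$ and $\sum_{j>n}3r_j\le\delta_n/3$. Put $u_0=p$ and
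$$u_n(m,\alpha)=W_n\big(u_{n-1}(m,\alpha),c_n(z,\alpha)\big).$$

The $u_n$ converge uniformly to a map $u$. If the $(z,\alpha)$-coordinates of two points are at least $1/n$ apart, their images under $u$ are at least $\delta_n/3$ apart. Since $u$ preserves $y$, it is a uniform embedding. Finally, $w_n=W_n(\cdot,c_*)$ is within $3r_n$ of the identity, and $\operatorname{dist}(w_n(M),\Lambda)\ge2\delta_n/3$. ∎

We need two elementary constructions in the unit ball $B$ of a Banach space. In the cylinder $B\times[0,1]$, let $o=(0,1)$ and $\operatorname{Cap}(r)=rB\times[1-r,1]$.

**(I)** If $\|c\|\le\frac12$, then $b\mapsto b+(1-\|b\|)c$ is a bijection of $B$ sending $0$ to $c$. By the contraction principle, this bijection and its inverse are uniformly continuous in $(b,c)$.

**(II)** Let $0<s_1<\dots<s_k<1$ and $1>r_1>\dots>r_k>0$. There is a homeomorphism of the cylinder which fixes $(0,0)$ and $o$, maps $B\times\{1\}$ into itself, and maps each $B\times[s_j,1]$ onto $\operatorname{Cap}(r_j)$.

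To obtain (II), take a piecewise linear homeomorphism of the square $[0,1]^2\ni(\|b\|,s)$ which has these properties and preserves the side $\|b\|=0$. Then keep the direction of $b$ unchanged.

Let $D=B_E\times B_Z\times[0,1]$, with points $(e,v,s)$. This is the cylinder over the ball $B_E\times B_Z$.

**Lemma 5.** *For every $\eta>0$ there is $\delta>0$ with the following property. For each map $u:M\times P\to M$ with $\|u-p\|\le\delta$, there is a homeomorphism $G$ of $M\times P\times D$ which preserves $s$, is the identity where $s=0$, and satisfies*
$$\|pG-p\|\le\eta,\qquad pG(m,\alpha,o)=u(m,\alpha).$$

*Proof.* Let $G_1$ replace $v$ by $v+s(1-\|v\|)z/4$. It is a homeomorphism by (I).

The function $\chi=\max(0,1-\beta/\rho)$ is Lipschitz. Put $m_v=(y,R(y,4v))$ and
$$\Delta(y,\alpha,v,s)=s\,\chi\big(y,(4v,0,\dots)\big)\,\big(u(m_v,\alpha)-m_v\big),$$
with $\Delta=0$ where the factor $\chi$ vanishes. The last difference has zero $y$-component, so $\Delta$ is a map into $\delta B_Z$.

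Suppose that $\delta\operatorname{Lip}\chi\le\frac12$. For fixed $(y,\alpha,v,s)$, the transformation
$$t\longmapsto t'=t+\chi(y,t)\,(\Delta,0,0,\dots)$$
is a bijection of $E$ which fixes $\{\chi=0\}$ pointwise. It therefore preserves $\{\beta\le\rho\}$. Both it and its inverse are uniformly continuous in all the variables, and
$$\|t'-t\|\le\delta\chi(y,t)\le2\delta\chi(y,t').\tag{12}$$

Transport this transformation to the variables $(m,e)$ by Lemma 2, and extend it by the identity. Call the result $G_2$. The function $\chi\circ\Theta$, extended by zero, is uniformly continuous on $M\times B_E$. By (12), the displacements of $G_2$ and $G_2^{-1}$ tend to zero uniformly with this function. Hence $G_2$ is a homeomorphism, and $\|pG_2-p\|\le\eta$ for small $\delta$.

Put $G=G_2G_1$. At the point $(m,\alpha,o)$, the map $G_1$ produces $v=z/4$, so $m_v=m$. Then $G_2$ replaces $\Theta(m,0)$ by $\Theta(u(m,\alpha),0)$, as required. ∎

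Let $C=D^{\mathbb N}$, with the metric $\sum_j2^{-j}\|c_j-c_j'\|$. We give $M\times C$ the sum metric.

**Lemma 6.** *For every $\eta\in(0,1)$ there are a homeomorphism $G$ of $M\times C$ and $\delta>0$ such that $\|pG-p\|\le\eta$ and*
$$\|pG(\zeta)-pG(\zeta')\|\le\delta\quad\Longrightarrow\quad\operatorname{dist}(\zeta,\zeta')\le5\eta.$$

*Proof.* *Step 1: reduction.* Choose $n$ so that the factors of $C$ after the $n$-th contribute at most $\eta$ to distances. Identify $D^n$ with a ball $P$ by rescaling its intervals. We work in $N=M\times P\times D$ and leave the later factors unchanged.

By (II) and the reflection $s\mapsto1-s$, there is a homeomorphism $\psi$ of $P\times[0,1]$ taking $\{s\le\frac12\}$ to a set of diameter at most $\eta$. Choose an integer $l\ge6$ such that points with $\|\alpha-\alpha'\|\le1/l$ and $|s-s'|\le2/l$ have $\psi$-images within $\eta$.

It suffices to find a homeomorphism $\widetilde G$ of $N$, with $\|p\widetilde G-p\|\le\eta$, such that two points with sufficiently close images under $p\widetilde G$ satisfy
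$$|s-s'|\le2/l,\qquad\text{and}\qquad\|\alpha-\alpha'\|\le1/l\ \text{ if }\max(s,s')\ge\tfrac12.\tag{13}$$
Indeed, put $G=\widetilde G\psi^{-1}$ and take $\delta\le\eta$ small. Points with $\delta$-close images under $pG$ then have $P$-coordinates within $\eta$ and $M$-coordinates within $3\eta$.

*Step 2: recovering $\alpha$.* Put $\Sigma=M\times P\times\{o\}$ and $N(r)=M\times P\times\operatorname{Cap}(r)$. Take $u$ and $\Lambda$ from Lemma 4, with $u$ very close to $p$. Lemma 5 gives a homeomorphism $G_0$ with $\|pG_0-p\|\le\eta/2$ and $pG_0=u$ on $\Sigma$. Since $u$ is a uniform embedding, there are $r_1\in(0,1)$ and $\delta_1>0$ such that
$$\zeta,\zeta'\in N(r_1),\quad\|pG_0(\zeta)-pG_0(\zeta')\|\le\delta_1\quad\Longrightarrow\quad\|\alpha-\alpha'\|\le1/l.\tag{14}$$

*Step 3: moving away from $\Lambda$.* Let $G$ be a homeomorphism of $N$ equal to $G_0$ on $\Sigma$, and let $r,\eta'\in(0,1)$. We claim that there is a homeomorphism $G'$, also equal to $G_0$ on $\Sigma$, such that
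$$\|pG'-pG\|\le\eta',\qquad\operatorname{dist}\big(pG'(N\setminus N(r)),\Lambda\big)>0.\tag{15}$$

View $P\times D$ as the cylinder over $B'=P\times B_E\times B_Z$, with distinguished point $o'$ and caps $\operatorname{Cap}'$. The set $G_0(\Sigma)$ is the graph of a map from $\Lambda$ to $B'\times\{1\}$. Using (II), we move its values into $\frac12B'\times\{1\}$. We extend the resulting map to $M$ by applying (D) in each factor. We then move its values to $o'$ by (I). This gives a homeomorphism $H_1$ of $N$ with
$$pH_1=p,\qquad H_1G(\Sigma)=\Lambda\times\{o'\}.$$

Since $N\setminus N(r)$ is at positive distance from $\Sigma$, there is $\gamma\in(0,1)$ such that
$$\zeta\notin N(r),\quad\operatorname{dist}(pG(\zeta),\Lambda)\le\gamma\quad\Longrightarrow\quad H_1G(\zeta)\notin M\times\operatorname{Cap}'(\gamma).\tag{16}$$

Take $w$ from Lemma 4, very close to the identity, and apply Lemma 5 to $wp$. We obtain a homeomorphism $G_w$ with $\|pG_w-p\|\le\min(\eta',\gamma/2)$ and $pG_w(\Sigma)=w(M)$. Hence $pG_w(N(\gamma'))$ is at positive distance from $\Lambda$ for some $\gamma'\in(0,1)$.

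Let $H_2$ be the composition of the following three operations, in this order:

- the inverse of a homeomorphism (II) of $B'\times[0,1]$, sending $\operatorname{Cap}'(\gamma)$ onto $\{s\ge\frac12\}$;
- the reflection $s\mapsto1-s$;
- a homeomorphism (II) of $D$, sending $\{s\ge\frac12\}$ onto $\operatorname{Cap}(\gamma')$.

Then $pH_2=p$. Also, $H_2$ sends $M\times\{o'\}$ into $\{s=0\}$, and sends the complement of $M\times\operatorname{Cap}'(\gamma)$ into $N(\gamma')$. Put
$$H=H_2H_1,\qquad G'=H^{-1}G_wHG.$$

Since $G_w$ is the identity where $s=0$, we have $G'=G$ on $\Sigma$. The first inequality in (15) follows from $pH=p$. For the second, let $\zeta\notin N(r)$. If $\operatorname{dist}(pG(\zeta),\Lambda)>\gamma$, then $\operatorname{dist}(pG'(\zeta),\Lambda)\ge\gamma/2$. Otherwise (16) gives $pG'(\zeta)\in pG_w(N(\gamma'))$. This proves the claim.

*Step 4: recovering $s$.* For $j=1,\dots,l-2$, apply Step 3 to $G_{j-1}$ and $r_j$ to obtain $G_j$. Since $pG_j(\Sigma)=\Lambda$, we can choose $r_{j+1}\in(0,r_j)$ such that
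$$\operatorname{dist}\big(pG_j(N(r_{j+1})),\,pG_j(N\setminus N(r_j))\big)>0.\tag{17}$$
We take the successive $\eta'$ so small that $G_{l-2}$ satisfies all the separations (17), satisfies (14) with $\delta_1/3$ in place of $\delta_1$, and has $\|pG_{l-2}-p\|\le\eta$.

Let $\pi$ be a homeomorphism (II) of $D$ sending $\{s\ge j/l\}$ onto $\operatorname{Cap}(r_j)$ for $1\le j\le l-1$. Put $\widetilde G=G_{l-2}\,\pi$.

If $s'>s+2/l$, then $s<j/l$ and $s'\ge(j+1)/l$ for some $j\in\{1,\dots,l-2\}$. By (17), the images of such points under $p\widetilde G$ are uniformly separated. If $|s-s'|\le2/l$ and $\max(s,s')\ge\frac12$, then $s,s'\ge1/l$. In that case $\pi$ sends both points into $N(r_1)$, where (14) applies. This proves (13). ∎

**Lemma 7.** *There is a homeomorphism $\varphi:M\times C\to M$ with $\|\varphi-p\|\le\frac12$.*

*Proof.* We construct homeomorphisms $H_n$ of $M\times C$, starting with $H_1=\mathrm{id}$. Choose $\eta_n\le2^{-n-1}$ so small that $H_n^{-1}$ sends $5\eta_n$-close points to $1/n$-close points. Take $G$ and $\delta_n$ from Lemma 6 for $\eta_n$, and put $H_{n+1}=GH_n$. Choose the later numbers so that $\sum_{j>n}\eta_j\le\delta_n/3$.

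The maps $pH_n$ converge uniformly to a map $\varphi$ with $\|\varphi-p\|\le\frac12$. If $\|\varphi(\zeta)-\varphi(\zeta')\|\le\delta_n/3$, then $\operatorname{dist}(\zeta,\zeta')\le1/n$. So $\varphi$ is a uniform embedding, and its image is closed by completeness. The image is also dense, because each $pH_n$ is onto. ∎

*Proof of the theorem.* Write $\sim$ between two pointed spaces if a homeomorphism, preserving $y$ and the base points, takes a neighborhood of one base point onto a neighborhood of the other.

Let $X_g$ denote $2B_X$ with the $y$-coordinate $Ax+g(x)$. The parametrization
$$x\mapsto\big(Ax+g(x),\,(x,\sqrt{1-\|x\|^2})\big)$$
shows that $(X_g,0)\sim(M,m_*)$. Let $(m,c)=\varphi^{-1}(m_*)$. The $y$-coordinate of $m$ is $0$.

There are a metric space $C'$ and a homeomorphism $C\to B_E\times C'$ sending $c$ to a point $(0,c')$. To see this, consider the first factor $B_E$ of $C$. Split $E$ into finitely many initial coordinates and a tail, so that the tail component of $c$ has norm at most $\frac14$. The tail space is isometric to $E$. The radial homeomorphism from $B_E$ onto the product of the two unit balls multiplies this component by at most $\sqrt2$, so (I) moves it to $0$.

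By Lemma 7, Lemma 2 and a translation in $E$,
$$(X_g,0)\sim(M\times C,(m,c))\sim(M\times B_E\times C',(m,0,c'))\sim(Y\times E\times C',(0,0,c')).$$

Now let $M_0$ and $\varphi_0$ be the objects constructed for $g=0$. Using the same point $c$, we obtain
$$(Y\times E\times C',(0,0,c'))\sim(M_0\times C,(m_*,c))\sim(M_0,m_0),\qquad m_0=\varphi_0(m_*,c).$$
The point $m_0$ has $y$-coordinate $0$ and lies within $\frac12$ of $m_*$. Thus $m_0=(0,(x_0,\tau_0))$ with $x_0\in K$ and $\tau_0\ge\frac12$. The parametrization
$$x\mapsto\big(Ax,\,(x_0+x,\sqrt{1-\|x_0+x\|^2})\big)$$
shows that $(M_0,m_0)\sim(X_0,0)$.

Composing these equivalences gives a uniform homeomorphism $h_1$ between neighborhoods of $0$, with $h_1(0)=0$ and $(A+g)\circ h_1=A$. If $r$ is the number used to define $g$, then $h(v)=x^*+r\,h_1(v/r)$, restricted to a small open ball, has the required properties. ∎
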